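# General Trimmed Estimation beyond Mixing: Ergodic Data, Nonstationary Regressors, and a Logarithmic Lindeberg Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Čížek (2008) studied the limit distribution of the general trimmed estimator for twice differentiable losses and stationary β-mixing data. We replace mixing by smoothness of the law of each observation given the past and obtain a linear representation for locally Lipschitz losses. It holds locally for nonstationary arrays and, under an identification condition, globally for stationary ergodic data. It concerns the estimator itself when observations are ranked by their losses, and a solution of its normal equations otherwise.

We then consider linear regression with i.i.d. symmetric unimodal errors, a compact convex parameter space, and predetermined regressors whose normalized Gram matrix and its inverse are bounded in probability. The global minimizer has the linear representation under a Lindeberg condition strengthened by a logarithmic factor, which permits unit roots. The order of this factor is optimal: with any smaller order, least squares can be asymptotically normal while least trimmed squares is inconsistent.

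## 1 Introduction

Trimming protects an extremum estimator by removing the worst-fitting observations from its objective function. The general trimmed estimator (GTE) of Čížek (2008) unifies several such methods, among them least trimmed squares (LTS), least trimmed absolute deviations (LTA), and maximum trimmed likelihood. Theorem 3.2 of that paper states asymptotic normality for twice differentiable losses and stationary data with polynomially decaying β-mixing coefficients. This excludes trends, unit roots, long memory, and designs that evolve in response to earlier outcomes.

Other limit theory for LTS and LTA with continuous errors also concerns independent or mixing observations (Hössjer, 1994; Víšek, 2006; Čížek, 2006; Zuo, 2022). Two lines of work come closest to ours.

- Johansen and Nielsen (2016, 2019) allow stationary and trending regressors. They prove boundedness of M-estimators, including the Huber-skip, and expansions for skipping procedures. These procedures use a given cutoff or an initial estimator, whereas GTE minimizes globally over the parameter and the retained subset.
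- Berenguer-Rico and Nielsen (2026) study LTS under cointegration in a model that separates good errors from outliers, so that LTS behaves like least squares on the good observations. In our setting trimming cuts through the error distribution, and its boundary affects the limit.

This paper extends Čížek's theorem in four steps.

1. Under conditional smoothness assumptions, we linearize the trimmed normal equations for adapted arrays, allowing nonsmooth losses, matrix normalization, and a random Jacobian (Theorem 3.1).
2. For stationary data with such smoothness and a square-integrable trimmed score envelope, ergodicity suffices. The rate and limit law are inherited from the estimating equations, even when the rate is slower than $\sqrt n$ (Theorem 3.2).
3. For linear and nonlinear regression with i.i.d. symmetric unimodal errors, we treat the global minimizer without stationarity. In the linear case, the design needs only a normalization of its Gram matrix and a logarithmic Lindeberg condition (Theorem 3.3).
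4. We show that the logarithm cannot be replaced by anything of smaller order (Theorem 3.4).

Several tools are borrowed. Bracketing on dyadic shells is due to Huber (1967), and the fixed-point construction of roots goes back to Aitchison and Silvey (1958). The separation of a rough process into a martingale and a smooth compensator was used by Koul and Ossiander (1994) and Wu (2005, 2007); see also Nishiyama (2009). The variational formula in Lemma 2.1 is that of Rockafellar and Uryasev (2000). Our logarithm is related to the one in the least-squares consistency condition of Lai and Wei (1982), although the design in Theorem 3.4 satisfies their condition. That design resembles the feedback code of Schalkwijk and Kailath (1966).

Section 2 contains definitions and assumptions, Section 3 the results, and Section 4 examples. Proofs are collected in the Appendix.

## 2 General trimmed estimator

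We define the estimator in Section 2.1, list the assumptions in Section 2.2, and rewrite the objective function in Section 2.3.

### 2.1 The estimator and its normal equations

Let $(\mathcal F_i)$ be a filtration. The loss $s_i(\beta)$ and trimming function $r_i(\beta)$, $\beta\in\mathbb R^p$, are $\mathcal F_i$-measurable, with $s_i$ locally Lipschitz and $r_i$ continuous. All of these may depend on $n$. The parameter space $B$ is compact and has $\beta^0$ in its interior. Fix $0<\lambda<1$ and put $h=\lfloor\lambda n\rfloor$.

Let $r_{[h]}(\beta)$ be the $h$th smallest $r_i(\beta)$. Let $S_n(\beta)$ be the total loss of the $h$ observations with the smallest $r_i(\beta)$, with ties resolved in favor of smaller losses. The GTE $\hat\beta_n$ minimizes $S_n$ over $B$. We call the trimming *loss-ordered* if $s_i=\varphi(r_i)$ for a common nondecreasing $\varphi$, as in the three estimators named above.

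Write $\partial s_i$ for the Clarke subdifferential, which is the gradient for a continuously differentiable loss. Let $\mathcal W(u)$ equal $\{0\}$, $[0,1]$, or $\{1\}$ for $u<0$, $u=0$, or $u>0$. For $\gamma=(\beta,q)$ define

$$g_i(\gamma)=\{(wv,w):v\in\partial s_i(\beta),\ w\in\mathcal W(q-r_i(\beta))\}.$$

The *trimmed normal equations* are

$$(0,h)\in\sum_{i=1}^n g_i(\gamma).\tag{1}$$

They require the retained scores to sum to zero, with fractional weights allowed at the cutoff. In any solution, $q$ can be replaced by $r_{[h]}(\beta)$.

Let $\tilde\beta_n$ be a point of $B$ closest to $\hat\beta_n$ among those solving (1) for some $q$, and put $\tilde\beta_n=\hat\beta_n$ if there is none. For loss-ordered trimming, $\tilde\beta_n=\hat\beta_n$ whenever $\hat\beta_n$ is interior (Lemma 2.1).

For other trimming the two can differ, because $S_n$ can jump. Take $n=2$, $h=1$, $B=[-2,2]$, and

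$$r_1=-r_2=\beta,\qquad s_1=(\beta-1)^2,\qquad s_2=s_1+2.$$

The minimizer is $0$, while (1) requires $\beta=1$. Čížek's proof uses the normal equations at the minimizer and thus does not cover this situation. For trimming that is not loss-ordered, our distributional statements concern solutions of (1). Trimmed estimating equations are also the subject of Čížek (2016).

### 2.2 Assumptions

Fix a lag $d\ge1$ and write $E_i=E(\cdot\mid\mathcal F_{i-d})$. We use regular conditional distributions and take suprema and estimators to be measurable. The closed ball of radius $\delta$ around $x$ is $U(x,\delta)$. Sums over $i$ run from $1$ to $n$.

The first group of assumptions is general. It involves a point $\gamma^0=(\beta^0,q^0)$, deterministic nonsingular matrices $D_n$, and radii $R_n\to\infty$. Put

$$N_n=\operatorname{diag}(D_n,\sqrt n),\quad t=N_n^\top(\gamma-\gamma^0),\quad \bar g_i(t)=N_n^{-1}g_i(\gamma),\quad T_n=U(0,R_n).$$

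Let $\operatorname{osc}_i(C)$ be the diameter of $\bigcup_{t\in C}\bar g_i(t)$.

**Assumptions F**

**F1** $\sum_iE_i\operatorname{osc}_i(T_n)^2=o_p(1)$.

**F2** For some $K_n=O_p(1)$, $\sum_iE_i\operatorname{osc}_i(T_n\cap U(t,\delta))\le K_n\delta$ for all $t\in T_n$ and $\delta>0$.

**F3** There are random matrices $A_n$ with $A_n=O_p(1)$ and $A_n^{-1}=O_p(1)$ such that

$$\sup_{t\in T_n}\frac{|\sum_iE_i\{\bar g_i(t)-\bar g_i(0)\}-A_nt|}{1+|t|}=o_p(1).$$

By F2, $\bar g_i(t)$ is almost surely a single point at each fixed $t$, so F3 is meaningful.

The next two groups concern $s_i(\beta)=s(z_i;\beta)$ and $r_i(\beta)=r(z_i;\beta)$, with $\mathcal F_i=\sigma(z_j:j\le i)$. Let $U_0$ be a ball around $\gamma^0$.

**Assumptions D**

**D1** The sequence $(z_i)_{i\in\mathbb Z}$ is stationary and ergodic, $Eg_1(\gamma^0)=(0,\lambda)$, and $\sup\{|v|:v\in g_1(U_0)\}$ has a finite second moment.

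**D2** For an integrable $K^{(1)}$, $E_1\operatorname{diam}g_1(U_0\cap U(\gamma,\delta))\le K^{(1)}\delta$ for all $\gamma\in U_0$ and $\delta>0$.

**D3** Almost surely, $\gamma\mapsto E_1g_1(\gamma)$ is differentiable at $\gamma^0$. The expectation $A$ of its Jacobian is nonsingular, and its last diagonal entry $A_{22}$ is positive.

Assumptions D2 and D3 are conditional counterparts of the usual density and differentiability conditions. If mixing is available, the unconditional versions suffice. By **Assumptions D′** we mean D1–D3 with $E_1$ replaced by $E$, with a moment of order $a>2$ in D1, and with β-mixing coefficients satisfying $\sum_k\beta_k^{1-2/a}<\infty$. Čížek's mixing condition implies this summability.

**Assumptions I**

**I1** For each $\beta\in B$, $r_1(\beta)$ has a unique $\lambda$-quantile $q(\beta)$ and no atom there. For some $\eta>0$,

$$E\sup_{\beta\in B}|s_1(\beta)|I\{r_1(\beta)\le q(\beta)+\eta\}<\infty.$$

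**I2** The function $S(\beta)=E[s_1(\beta)I\{r_1(\beta)\le q(\beta)\}]$ is uniquely minimized over $B$ at $\beta^0$.

The last group concerns the regression $y_i=m_i(\beta^0)+\varepsilon_i$, with no stationarity of $m_i$.

**Assumptions R**

**R1** Each $\varepsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. The common density $f$ is continuous, even, and nonincreasing on $[0,\infty)$. It satisfies $f(c)<f(0)$, where $P(|\varepsilon_i|\le c)=\lambda$.

**R2** We have $r_i(\beta)=|y_i-m_i(\beta)|$ and $s_i=\rho(r_i)$, where $\rho(u)=\int_0^{|u|}\psi$. The function $\psi$ is odd, has locally bounded variation, and is continuous and positive on $(0,\infty)$.

**R3** The set $B$ is convex. Each $m_i$ is $\mathcal F_{i-1}$-measurable and continuously differentiable. For deterministic $D_n$ with $\|D_n^{-1}\|\to0$, the quantities

$$x_{ni}=D_n^{-1}m_i'(\beta^0),\qquad\Omega_n=\sum_ix_{ni}x_{ni}^\top$$

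satisfy $\Omega_n=O_p(1)$ and $\Omega_n^{-1}=O_p(1)$.

For linear regression, $m_i(\beta)=x_i^\top\beta$, we need only one further condition. With $\ell_n=\log(n+\|D_n\|)$, it reads

$$\sum_i|x_{ni}|^2I\{\ell_n|x_{ni}|^2>\epsilon\}=o_p(1)\quad\text{for every }\epsilon>0.\tag{L}$$

Replacing $\ell_n$ by $1$ gives the ordinary Lindeberg condition. For nonlinear regression, put

$$u_i(\beta)=m_i(\beta)-m_i(\beta^0),\qquad V_n(\beta)=\sum_i\{u_i(\beta)^2\wedge1\},$$

and use the following instead of (L).

**R4** There are $\ell_n\ge\log n$ and $R_n\to\infty$ with $R_n=o(\sqrt n)$ such that:

(i) $\sum_i|x_{ni}|^2(1\wedge R_n|x_{ni}|)=o_p(1)$;

(ii) the Lipschitz constants $b_i$ of $x_{ni}(\theta)=D_n^{-1}m_i'(\beta^0+D_n^{-\top}\theta)$ on $|\theta|\le R_n$ satisfy $\sum_ib_i=O_p(1)$ and $R_n^2\sum_ib_i^2=o_p(1)$;

(iii) the Lipschitz constants $L_i$ of $m_i$ on $B$ satisfy $P(\sum_iL_i\le e^{2\ell_n})\to1$;

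(iv) $\ell_n^{-1}\inf\{V_n(\beta):\beta\in B,\ |D_n^\top(\beta-\beta^0)|\ge R_n/2\}\to\infty$ in probability.

### 2.3 Alternative form of the objective function

**Lemma 2.1** *Suppose that the trimming is loss-ordered.*

*(a) We have*

$$S_n(\beta)=\max_q\Big\{\sum_i\varphi(r_i(\beta)\wedge q)-(n-h)\varphi(q)\Big\},$$

*and $q=r_{[h]}(\beta)$ attains the maximum.*

*(b) Put $\hat\gamma_n=(\hat\beta_n,r_{[h]}(\hat\beta_n))$. If $\hat\beta_n$ is interior, $\hat\gamma_n$ solves (1). If $B$ is convex, some $(v,h)\in\sum_ig_i(\hat\gamma_n)$ satisfies $v^\top(\hat\beta_n-\beta^0)\le0$.*

The proof is in Appendix A.

## 3 Asymptotic properties

The four theorems of this section are proved in Appendix B. We begin with a local result, writing

$$Z_n=N_n^{-1}\Big\{\sum_ig_i(\gamma^0)-(0,h)\Big\}.$$

**Theorem 3.1** *Let Assumptions F hold and $Z_n=o_p(R_n)$. With probability tending to one, (1) has a solution $\gamma_n$ with $N_n^\top(\gamma_n-\gamma^0)\in T_n$. Every such sequence satisfies*

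$$N_n^\top(\gamma_n-\gamma^0)=-A_n^{-1}Z_n+o_p(1+|Z_n|).$$

For stationary data, partition $A$ according to $(\beta,q)$ and define

$$b=A_{12}/A_{22},\qquad H=A_{11}-bA_{21},\qquad \xi_i=(I_p,-b)\{g_i(\gamma^0)-(0,\lambda)\}.$$

**Theorem 3.2** *Let Assumptions D or D′ hold.*

*(a) With probability tending to one, (1) has solutions $(\beta_n,q_n)$, which can be chosen to converge in probability to $\gamma^0$. Every such sequence satisfies*

$$\sqrt n(\beta_n-\beta^0)=-H^{-1}n^{-1/2}\sum_i\xi_i+o_p(1+|Z_n|).\tag{2}$$

*(b) If Assumptions I also hold, (2) holds for $\tilde\beta_n$. For loss-ordered trimming it holds for $\hat\beta_n$.*

Consequently, if $Z_n/a_n\Rightarrow Z$ for some $a_n\ge1$, then

$$\sqrt n\,a_n^{-1}(\beta_n-\beta^0)\Rightarrow-H^{-1}(I_p,-b)Z.$$

Suppose, in particular, that the centered $g_i(\gamma^0)$ are martingale differences, or that D′ holds. The standard central limit theorems (Hall and Heyde, 1980, Chapters 3 and 5) then give

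$$\sqrt n(\beta_n-\beta^0)\Rightarrow N\Big(0,\ H^{-1}\sum_{k\in\mathbb Z}E(\xi_0\xi_k^\top)H^{-\top}\Big).$$

Here $H$ plays the role of Čížek's $Q_s(\lambda)+J_s(\lambda)$. His variance formula corresponds to $b=0$, symmetric $H$, and serially uncorrelated scores. In general the autocovariances must be included.

Without stationarity there need be no deterministic limiting objective function, and the main task is to locate the global minimizer. Put

$$\psi_q(u)=\psi(u)I(|u|\le q),\qquad\kappa=-2\int_0^c\psi\,df>0,\qquad\sigma_c^2=E\psi_c(\varepsilon_1)^2.$$

**Theorem 3.3** *Let R1–R3 hold. Suppose either that the regression is linear and (L) holds, or that R4 holds. Then every global minimizer of $S_n$ over $B$ satisfies*

$$D_n^\top(\hat\beta_n-\beta^0)=\kappa^{-1}\Omega_n^{-1}\sum_ix_{ni}\psi_c(\varepsilon_i)+o_p(1).\tag{3}$$

*If $\Omega_n$ converges in probability to a constant $\Omega$, the limit law is $N(0,\sigma_c^2\kappa^{-2}\Omega^{-1})$.*

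Thus GTE behaves like least squares with errors $\psi_c(\varepsilon_i)/\kappa$. For LTS, $\psi(u)=u$ and $\kappa=\lambda-2cf(c)$. For LTA, $\kappa=2\{f(0)-f(c)\}$.

Condition (L) holds whenever $\ell_n\max_i|x_{ni}|^2=o_p(1)$. The next result shows that boundedness of this quantity is not enough, even for consistency.

**Theorem 3.4** *Let $f$ and $\rho$ satisfy R1 and R2, with $\sigma^2=E\varepsilon_1^2<\infty$. Let $\nu_n\ge\sqrt n$ and $\log\nu_n=o(n)$. There is a linear regression array with $B=[-2,2]^2$ and $\beta^0=0$ that satisfies R1–R3 with $D_n=\nu_nI_2$ and has these properties:*

*(a) $\Omega_n\to I_2$, and $\log(n+\nu_n)\max_i|x_{ni}|^2$ is bounded by a constant;*

*(b) least squares satisfies $\nu_n\hat\beta_n^{LS}\Rightarrow N(0,\sigma^2I_2)$;*

*(c) $P(|\hat\beta_n|>\epsilon_0)\to1$ for some $\epsilon_0>0$.*

This array satisfies (L) with $\ell_n$ replaced by any sequence of smaller order. For example, consider predetermined designs with $n^{-1}\sum_ix_ix_i^\top\to I_2$. Then $\max_i|x_i|^2=o_p(n/\log n)$ implies asymptotic normality of LTS, while $\max_i|x_i|^2=O(n/\log n)$ does not imply its consistency.

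## 4 Examples of trimmed estimators

### 4.1 Linear regression and unit roots

Assume R1, R2, and convexity of $B$. If the predetermined $x_i$ are stationary and ergodic with $Ex_1x_1^\top$ finite and nonsingular, then R3 and (L) hold with $D_n=\sqrt nI_p$. No mixing and no error moments are needed.

Next consider an autoregression of order $p$ with zero initial values and $E|\varepsilon_1|^{2+\delta}<\infty$ for some $\delta>0$. Let its characteristic polynomial have all roots on or outside the unit circle, with any multiplicities. Chan and Wei (1988, Section 3) construct polynomially growing $D_n$, with $D_n^{-1}\to0$, for which $\Omega_n$ converges in law to an almost surely nonsingular matrix.

In their normalization, each coordinate of $x_{ni}$ is a linear combination of the errors with variance $O(n^{-1})$, uniformly in $i$. Rosenthal's inequality gives $\sum_iE|x_{ni}|^{2+\delta}=O(n^{-\delta/2})$. Hence (L) and (3) hold.

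For a random walk, (3) and weak convergence to stochastic integrals yield

$$n(\hat\beta_n-1)\Rightarrow\frac{\sigma_c}{\kappa\sigma}\,\frac{\int_0^1W_1\,dW_2}{\int_0^1W_1(u)^2\,du}.$$

Here $\sigma^2=E\varepsilon_1^2$, and $W_1,W_2$ are standard Brownian motions with correlation $E\{\varepsilon_1\psi_c(\varepsilon_1)\}/(\sigma\sigma_c)$.

### 4.2 Nonlinear regression with trends

Keep R1, R2, and convexity of $B$. Let $m_i(\beta)=m(X_n(i/n),\beta)$, where $X_n(i/n)$ is predetermined and the step process $X_n$ converges weakly to a continuous process $X$. Let $m$ and its first two $\beta$-derivatives be jointly continuous. Suppose that, almost surely, $\int_0^1m'(X,\beta^0)m'(X,\beta^0)^\top$ is nonsingular and

$$\int_0^1\{m(X,\beta)-m(X,\beta^0)\}^2>0\quad\text{for all }\beta\in B\setminus\{\beta^0\}.$$

Take $D_n=\sqrt nI_p$, $\ell_n=\log n$, and $R_n=n^{1/4}$. Then $\max_i|x_{ni}|=O_p(n^{-1/2})$, $\max_ib_i=O_p(n^{-1})$, and $\sum_iL_i=O_p(n)$. So R3 and R4(i)–(iii) hold.

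Write $\beta=\beta^0+ae$ with $a\ge0$ and $|e|=1$. The function $n^{-1}\sum_iu_i(\beta)^2/a^2$ extends continuously to $a=0$. On the compact set of admissible $(a,e)$, it converges weakly in the uniform norm to a positive continuous function. Since $\sup_{i,\beta}|u_i(\beta)|=O_p(1)$, R4(iv) follows, and so does (3).

### 4.3 Long memory

Let $y_i=\beta^0+\varepsilon_i$, where $\varepsilon_i$ is fractional Gaussian noise with unit variance and Hurst index $\alpha\in(1/2,1)$. Use a loss satisfying R2.

Given the past, $\varepsilon_i$ is normal with a fixed positive variance. This gives D3 and, by Lemma A.2(a), D2. Assumptions D1 and I1 are immediate. The population version of Lemma 2.1(a) and Lemma A.2(c) give I2. Here $b=0$ and $H=\kappa=E\varepsilon_1\psi_c(\varepsilon_1)$.

The functions $\psi_c(u)-\kappa u$ and $I(|u|\le c)-\lambda$ have Hermite rank at least two. Their partial sums therefore have variance

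$$O\Big(n\sum_{0\le k<n}\operatorname{corr}(\varepsilon_0,\varepsilon_k)^2\Big)=o(n^{2\alpha}).$$

Theorem 3.2 gives $n^{1-\alpha}(\hat\beta_n-\beta^0)\Rightarrow N(0,1)$, the same limit as for the sample mean. Beran (1991) found this phenomenon for M-estimators.

## 5 Conclusion

Conditional smoothness can replace mixing in the limit theory of trimmed estimators. For regression with i.i.d. symmetric unimodal errors, stationarity can be dropped as well. In the linear case the price relative to least squares is one logarithmic factor in the Lindeberg condition, and its order is optimal over predetermined designs.

The results do not cover autoregressions with a fixed explosive root or unbounded parameter spaces. When trimming is not loss-ordered, they describe solutions of the normal equations and leave the distribution of the minimizer aside.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line, and "w.p.a.1" means with probability approaching one.

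## A Lemmas on the normal equations and the objective function

**Proof of Lemma 2.1.** Bound $\varphi(r_i\wedge q)$ by $s_i$ for retained observations and by $\varphi(q)$ for the others. Both bounds are equalities at $q=r_{[h]}$, which proves (a).

For (b), $S_n$ is the minimum of $\sum_{i\in\mathcal H}s_i$ over subsets $\mathcal H$ of size $h$. Hence $\hat\beta_n$ also minimizes this sum for the subset retained at $\hat\beta_n$. At a minimum over a convex set, the subdifferential of a locally Lipschitz function meets the negative normal cone. At an interior minimum it contains zero. Finally, the subdifferential of a sum is contained in the sum of the subdifferentials (Clarke, 1983, Sections 2.3 and 2.4). □

The first lemma provides the uniform linearization.

**Lemma A.1** *Under Assumptions F,*

$$\eta_n:=\sup_{t\in T_n}\ \sup_{v\in\sum_i\bar g_i(t)}\frac{|v-\sum_i\bar g_i(0)-A_nt|}{1+|t|}=o_p(1).$$

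**Proof.** Fix $\epsilon\in(0,1)$. Split $T_n$ into the shell $|t|\le1$, indexed by $j=0$, and the shells $2^{j-1}<|t|\le2^j$, $j\ge1$. Cover shell $j$ by at most $(3/\epsilon)^{p+1}$ sets $C_{jk}=T_n\cap U(t_{jk},\epsilon2^j)$, with deterministic centers in that shell.

For each $(j,k)$ consider the two arrays

$$X_i=\bar g_i(t_{jk})-\bar g_i(0)\qquad\text{and}\qquad X_i=\operatorname{osc}_i(C_{jk}).$$

Both satisfy $|X_i|\le\operatorname{osc}_i(T_n)$. Given $\omega>0$, let $\iota_i$ be the indicator of $\sum_{l\le i}E_l\operatorname{osc}_l(T_n)^2\le\omega$. It is $\mathcal F_{i-d}$-measurable. Along each residue class modulo $d$, the variables $\iota_i(X_i-E_iX_i)$ are martingale differences. Therefore

$$E\Big|\sum_i\iota_i(X_i-E_iX_i)\Big|^2\le d\,E\sum_i\iota_iE_i|X_i|^2\le d\omega.\tag{4}$$

By Chebyshev's inequality, the probability that any of these sums exceeds its threshold $\epsilon2^j$ is at most

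$$2(3/\epsilon)^{p+1}d\omega\epsilon^{-2}\sum_{j\ge0}4^{-j}.$$

By F1, all $\iota_i$ equal one w.p.a.1. Since $\omega$ is arbitrary, w.p.a.1 we have $|\sum_i(X_i-E_iX_i)|\le\epsilon2^j$ for all the arrays simultaneously.

Let $\zeta_n$ be the supremum in F3. On this event, for $t\in C_{jk}$ in shell $j$, the numerator defining $\eta_n$ is at most

$$\begin{aligned}
&\sum_i\operatorname{osc}_i(C_{jk})+\Big|\sum_i\{\bar g_i(t_{jk})-\bar g_i(0)\}-A_nt_{jk}\Big|+\|A_n\|\epsilon2^j\\
&\qquad\le(K_n+2+\|A_n\|)\epsilon2^j+\zeta_n(1+2^j).
\end{aligned}$$

Since $1+|t|\ge2^{j-1}$, we obtain $\eta_n\le2(K_n+2+\|A_n\|)\epsilon+4\zeta_n$ w.p.a.1. As $\epsilon$ is arbitrary, the claim follows. □

For regression, write

$$\rho_q(u)=\rho(|u|\wedge q),\qquad\Gamma(u,q)=\{(wv,w):v\in\partial\rho(u),\ w\in\mathcal W(q-|u|)\},$$

$$\mu(u,q)=E\psi_q(\varepsilon_1-u),\qquad\pi(u,q)=P(|\varepsilon_1-u|\le q).$$

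**Lemma A.2** *Let $f$ and $\rho$ be as in R1 and R2. There is an interval $J=[c-\eta,c+\eta]$, $0<\eta\le c/2$, such that the following hold for $q\in J$.*

*(a) If $Y$ has a density bounded by $\bar f$ and $a>0$, the diameter of*

$$\bigcup\{\Gamma(Y-u,q'):|u|\le a,\ q'\in J,\ |q'-q|\le a\}$$

*is at most $C$ and has expectation at most $C\bar fa$.*

*(b) There is a bounded nondecreasing function $e$ with $e(0+)=0$ such that, for $a=|u|+|q-c|$,*

$$|\mu(u,q)+\kappa u|+|\pi(u,q)-\lambda-2f(c)(q-c)|\le a\,e(a).$$

*(c) For some $c_0>0$ and all $u$, $E\{\rho_q(\varepsilon_1-u)-\rho_q(\varepsilon_1)\}\ge c_0(u^2\wedge1)$.*

**Proof.** (a) Boundedness follows from local boundedness of $\psi$. The event $\big||Y|-q\big|\le2a$ has probability at most $8\bar fa$. Outside it, the weights are all zero or all one. The diameter is then at most the variation measure $|d\psi|$ of $[Y-a,Y+a]\cap[-2c,2c]$. By Fubini's theorem, its expectation is at most $2a\bar f\,|d\psi|([-2c,2c])$.

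(b) Let $F$ be the distribution function of $f$. Integration by parts gives $\mu(u,q)=-\int F(v+u)\,d\psi_q(v)$, so

$$-\partial_u\mu(u,q)=\int f(v+u)\,d\psi_q(v).$$

The measures $d\psi_q$ have uniformly bounded variation, and $f$ is uniformly continuous. The right side is therefore continuous in $u$, uniformly in $q\in J$. At $u=0$ it equals $-2\int_0^q\psi\,df$, which is continuous in $q$ and equals $\kappa$ at $c$. Also $\mu(0,q)=0$ by symmetry. Hence $\mu$ is differentiable at $(0,c)$ with gradient $(-\kappa,0)$.

The function $\pi(u,q)=F(u+q)-F(u-q)$ has gradient $(0,2f(c))$ there. Both functions are bounded, which yields (b).

(c) The expectation is even in $u$. For $u\ge0$ its derivative is

$$-\mu(u,q)=\int_0^q\psi(v)\{f(v-u)-f(v+u)\}\,dv\ge0.$$

By the preceding calculation, this derivative is at least $\kappa u/2$ for small $u$ and all $q\in J$, once $J$ is short enough. Integration and monotonicity give (c). □

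Note that $f(c)>0$, because $f$ is nonincreasing on $[0,\infty)$ and $\lambda<1$. Let $C_0$ bound $\rho_q(u)$ and its Lipschitz constants in $u$ and $q$, for $q\in J$. Put

$$\chi_i(\beta,q)=\rho_q(\varepsilon_i-u_i(\beta))-\rho_q(\varepsilon_i).$$

Lemma 2.1(a) implies

$$\sum_i\chi_i(\beta,r_{[h]}(\beta^0))\le S_n(\beta)-S_n(\beta^0)\le\sum_i\chi_i(\beta,r_{[h]}(\beta)).\tag{5}$$

The next lemma locates the global minimizer without any law of large numbers for the design.

**Lemma A.3** *Let R1, R2, and R4(iii) hold, with $\mathcal F_{i-1}$-measurable $m_i$ and $\ell_n\ge\log n$. Then $V_n(\hat\beta_n)\le C\ell_n$ w.p.a.1.*

**Proof.** We have $|\chi_i|\le C_0(|u_i|\wedge1)$. Put $a=\min\{1/C_0,\ c_0/(2C_0^2)\}$. Lemma A.2(c) and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give

$$E\{e^{-a\chi_i(\beta,q)}\mid\mathcal F_{i-1}\}\le\exp\{-ac_0(u_i(\beta)^2\wedge1)/2\}.$$

Thus $Y_n(\beta,q)=c_0V_n(\beta)/2-\sum_i\chi_i(\beta,q)$ satisfies $Ee^{aY_n(\beta,q)}\le1$ at each fixed point of $B\times J$.

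Choose a net of $B\times J$ with mesh $e^{-2\ell_n}$ and at most $Ce^{2(p+1)\ell_n}$ points. With probability at least $1-Ce^{-\ell_n}$, we have $Y_n\le(2p+3)\ell_n/a$ on the net. The Lipschitz constant of $Y_n$ is at most $C(n+\sum_iL_i)$, which is at most $Ce^{2\ell_n}$ w.p.a.1. Hence $\sup_{B\times J}Y_n\le C\ell_n$ w.p.a.1.

The errors are i.i.d., so $r_{[h]}(\beta^0)\in J$ w.p.a.1. The left side of (5) is nonpositive at $\hat\beta_n$, and the result follows. □

## B Proofs of the main results

**Proof of Theorem 3.1.** By Lemma A.1, a solution $t\in T_n$ satisfies

$$|Z_n+A_nt|\le\eta_n(1+|t|).$$

Since $\|A_n^{-1}\|\eta_n=o_p(1)$, we first obtain $|t|=O_p(1+|Z_n|)$ and then the stated expansion.

For existence, consider

$$\Phi(t)=t-A_n^{-1}\Big\{\sum_i\bar g_i(t)-N_n^{-1}(0,h)\Big\}.$$

Each $g_i(\gamma)$ is $\{0\}$, or $\partial s_i(\beta)\times\{1\}$, or the convex hull of their union. Thus $\Phi$ has nonempty compact convex values. Its graph is closed because $\partial s_i$ and $\mathcal W$ are locally bounded with closed graphs.

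For $t\in T_n$, every element of $\Phi(t)$ has norm at most

$$\|A_n^{-1}\|\{|Z_n|+\eta_n(1+R_n)\}=o_p(R_n).$$

So $\Phi$ maps $T_n$ into itself w.p.a.1. Kakutani's theorem supplies a fixed point, which solves (1). □

**Proof of Theorem 3.2.** (a) Assume D. Take $D_n=\sqrt nI_p$ and any $R_n\to\infty$ with $\delta_n=R_n/\sqrt n\to0$.

The expectation of the sum in F1 is $E\{\operatorname{diam}g_1(U(\gamma^0,\delta_n))\}^2$. It tends to zero by D1, D2, and dominated convergence. Assumption F2 holds with $K_n=n^{-1}\sum_iK^{(i)}$, where the $K^{(i)}$ are the shifts of $K^{(1)}$.

Let $A^{(i)}$ be the Jacobian of $E_ig_i$ at $\gamma^0$, and put

$$\zeta_i(\delta)=\sup_{0<|v|\le\delta}\frac{|E_i\{g_i(\gamma^0+v)-g_i(\gamma^0)\}-A^{(i)}v|}{|v|}.$$

By D2, $\|A^{(i)}\|\le K^{(i)}$ and $\zeta_i(\delta)\le2K^{(i)}$. Hence D3 gives $E\zeta_1(\delta_n)\to0$. With $A_n=A$, the supremum in F3 is at most

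$$\Big\|n^{-1}\sum_iA^{(i)}-A\Big\|+n^{-1}\sum_i\zeta_i(\delta_n)=o_p(1),$$

by the ergodic theorem and Markov's inequality.

Under D′, use $E$ in place of $E_i$. The only step of Lemma A.1 that changes is (4). Davydov's inequality bounds a covariance at lag $k$ by $C\beta_k^{1-2/a}$ times the product of the $L^a$ norms (Hall and Heyde, 1980, Corollary A.2). It gives, uniformly over the arrays in that proof,

$$E\Big|\sum_i(X_i-EX_i)\Big|^2\le C\|\operatorname{diam}g_1(U(\gamma^0,\delta_n))\|_a^2\to0.$$

Thus the conclusions of Lemma A.1 and Theorem 3.1 remain valid.

Ergodicity gives $Z_n=o_p(\sqrt n)$, so $R_n=o(\sqrt n)$ can be chosen with $Z_n=o_p(R_n)$. This proves existence. Given any consistent sequence of solutions, enlarge $R_n$, keeping it $o(\sqrt n)$, so that the sequence lies in $T_n$ w.p.a.1. The first $p$ rows of $A^{-1}$ are $H^{-1}(I_p,-b)$, and $h-\lambda n=O(1)$. Theorem 3.1 now gives (2).

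(b) Fix $\beta\in B$ and $0<\delta<\eta/2$, with $\eta$ from I1. Continuity of $r$ and uniqueness of the quantile provide a neighborhood $O$ of $\beta$ in $B$, of radius at most $\delta$, such that

$$P\Big\{\inf_Or_1\le q(\beta)-\delta\Big\}<\lambda<P\Big\{\sup_Or_1\le q(\beta)+\delta\Big\}.$$

Thus $q(\beta')$ is within $\delta$ of $q(\beta)$ throughout $O$. By the ergodic theorem, so is $r_{[h]}(\beta')$ for all large $n$, almost surely.

Consider the supremum of

$$|ws_1(\beta')-s_1(\beta)I\{r_1(\beta)\le q(\beta)\}|$$

over $\beta'\in O$, $|q-q(\beta)|\le\delta$, and $w\in\mathcal W(q-r_1(\beta'))$. Its expectation tends to zero with $\delta$, by I1 and dominated convergence. This expectation bounds $\sup_O|S-S(\beta)|$ and, by the ergodic theorem, $\limsup_n\sup_O|S_n/n-S(\beta)|$.

A finite covering of $B$ now shows that $r_{[h]}$ and $S_n/n$ converge uniformly to the continuous functions $q(\cdot)$ and $S$. Assumption I2 implies $\hat\beta_n\to\beta^0$.

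By (a), a solution of (1) in $B$ lies within $o_p(1)$ of $\hat\beta_n$. Hence $(\tilde\beta_n,r_{[h]}(\tilde\beta_n))$ is a consistent sequence of solutions, and (a) applies. For loss-ordered trimming, Lemma 2.1(b) gives $\tilde\beta_n=\hat\beta_n$ w.p.a.1. □

**Proof of Theorem 3.3.**

*Step 1: in the linear case, (L) implies R4.* Choose $\epsilon_n\to0$ so slowly that (L) holds with $\epsilon=\epsilon_n$, and put $R_n=\ell_n^{1/2}\epsilon_n^{-1/4}$. The sum in R4(i) is at most $\epsilon_n^{1/4}\operatorname{tr}\Omega_n+o_p(1)$.

Also $\operatorname{tr}\Omega_n\le n\epsilon_n/\ell_n+o_p(1)$. Since $\Omega_n^{-1}=O_p(1)$, this forces $\ell_n/\epsilon_n=O(n)$, and so $R_n=o(\sqrt n)$.

Part (ii) holds with $b_i=0$. Part (iii) follows from $\sum_iL_i\le\|D_n\|(n\operatorname{tr}\Omega_n)^{1/2}$. Finally, $V_n$ is nondecreasing along rays from $\beta^0$. The infimum in (iv) is therefore at least

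$$\frac{R_n^2}{4}\Big\{\lambda_{\min}(\Omega_n)-\sum_i|x_{ni}|^2I(R_n|x_{ni}|>1)\Big\}.$$

The last sum is $o_p(1)$ and $R_n^2/\ell_n\to\infty$, which proves (iv).

*Step 2: R1–R4 imply F.* Take $d=1$ and $q^0=c$. Write $t=(\theta,\tau)$, so that $q=c+\tau/\sqrt n$ belongs to $J$ throughout $T_n$ for large $n$. The function $\rho$ is the sum of $\psi(0+)|u|$ and a continuously differentiable function. The chain rule therefore gives

$$\bar g_i(t)=\{(-v\,x_{ni}(\theta),\,w/\sqrt n):(v,w)\in\Gamma(\varepsilon_i-u_i,q)\}.$$

Put $a_i=n^{-1/2}+|x_{ni}|+R_nb_i$. Assumptions R3 and R4(i)–(ii) imply

$$\sum_ia_i^2=O_p(1),\qquad\sum_ia_i^2(1\wedge R_na_i)=o_p(1).\tag{6}$$

A change in $t$ of size $\delta$ changes $u_i$ and $q$ by at most $a_i\delta$, and changes $x_{ni}(\theta)$ by at most $b_i\delta$. Lemma A.2(a) yields

$$E_i\operatorname{osc}_i(T_n\cap U(t,\delta))\le C(a_i^2+b_i)\delta,$$

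$$E_i\operatorname{osc}_i(T_n)^2\le C\{a_i^2(1\wedge R_na_i)+R_n^2b_i^2\}.$$

These bounds prove F2 and F1.

Next, $E_i\bar g_i(t)=(-\mu(u_i,q)x_{ni}(\theta),\ \pi(u_i,q)/\sqrt n)$, and

$$|u_i-x_{ni}^\top\theta|\le R_nb_i|\theta|,\qquad|x_{ni}(\theta)-x_{ni}|\le R_nb_i.$$

Set $A_n=\operatorname{diag}(\kappa\Omega_n,2f(c))$. By Lemma A.2(b), the supremum in F3 is at most

$$C\sum_i\{a_i^2e(2R_na_i)+R_na_ib_i\}.$$

The first part is $o_p(1)$ by (6), because $e(2x)\le e(2\delta)+C\delta^{-1}(1\wedge x)$ for every $\delta\in(0,1)$. The second part is $o_p(1)$ by the Cauchy–Schwarz inequality. Thus F3 holds.

Here

$$Z_n=\Big(-\sum_ix_{ni}\psi_c(\varepsilon_i),\ n^{-1/2}\Big\{\sum_iI(|\varepsilon_i|\le c)-h\Big\}\Big).$$

Its first component is a martingale transform with predictable variation $\sigma_c^2\Omega_n$. Stopping as in (4) shows that it is $O_p(1)$. The second component is a normalized binomial variable. Hence $Z_n=O_p(1)$.

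*Step 3: localization.* Lemma A.3 and R4(iv) show that $\hat\theta=D_n^\top(\hat\beta_n-\beta^0)$ satisfies $|\hat\theta|<R_n/2$ w.p.a.1. Apply the last coordinate of Lemma A.1 at $(\hat\theta,\pm R_n/2)$:

$$n^{-1/2}\Big[\sum_iI\Big\{r_i(\hat\beta_n)\le c\pm\frac{R_n}{2\sqrt n}\Big\}-h\Big]=\pm f(c)R_n+o_p(R_n).$$

It follows that $\sqrt n\,|r_{[h]}(\hat\beta_n)-c|\le R_n/2$ w.p.a.1. Thus $\hat t=N_n^\top(\hat\gamma_n-\gamma^0)$ belongs to $T_n$.

Let $v$ be the vector in Lemma 2.1(b). Then $\hat t^\top(D_n^{-1}v,0)\le0$, so Lemma A.1 gives

$$\hat t^\top A_n\hat t\le|\hat t|\{|Z_n|+\eta_n(1+|\hat t|)\}.$$

The matrix $A_n$ is positive definite w.p.a.1, with inverse $O_p(1)$. Therefore $\hat t=O_p(1)$. Since $D_n^{-1}\to0$, the estimator is interior w.p.a.1 and solves (1). Theorem 3.1 gives (3).

If $\Omega_n\to\Omega$ in probability, normality follows from the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), after the same stopping. Its conditional Lindeberg condition follows from R4(i) and boundedness of $\psi_c$. □

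**Proof of Theorem 3.4.** A first block of regressors records past errors in such a way that one distant parameter value fits many of them. A shorter block with much larger regressors determines least squares, but its effect on the trimmed criterion is too small to offset that fit.

*Construction.* Put $\varepsilon_i^*=\varepsilon_iI(|\varepsilon_i|\le c/2)$ and $\omega=E\rho(\varepsilon_1^*)>0$. Choose $M\ge2+c$ with $C_0c/(M-1)\le\omega/8$. Define

$$k=\Big\lfloor\frac{\log\nu_n}{2\log M}\Big\rfloor,\qquad j=\Big\lceil\frac{\omega k}{16C_0}\Big\rceil,\qquad\vartheta_i=\sum_{l=1}^iM^{-l}\varepsilon_l^*.$$

Then $k\to\infty$, $k+2j=o(n)$, and $|\vartheta_i|\le1$. For large $n$, choose

$$x_i=\begin{cases}
M^i(-\vartheta_{i-1},1)^\top,&1\le i\le k,\\
\nu_nj^{-1/2}(1,0)^\top,&k<i\le k+j,\\
\nu_nj^{-1/2}(0,1)^\top,&k+j<i\le k+2j,\\
0,&k+2j<i\le n.
\end{cases}$$

Each $x_i$ depends only on earlier errors. For $i\le k$ we have $|x_{ni}|^2\le2/\nu_n$. Hence

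$$\Omega_n=I_2+O(k/\nu_n),\qquad\max_i|x_{ni}|^2=O(1/k).$$

Since $\log(n+\nu_n)=O(k)$, part (a) follows. The first block contributes $o_p(1)$ to $\sum_ix_{ni}\varepsilon_i$. The ordinary central limit theorem for the next two blocks proves (b).

Only $o(n)$ residuals depend on $\beta$. Thus $r_{[h]}(\beta)\in J$ for all $\beta\in B$, w.p.a.1, and we work on this event. In either sum in (5), the observations with $i>k$ contribute at most

$$2jC_0\le\omega k/8+2C_0$$

in absolute value. For $i\le k$,

$$x_i^\top\beta=\beta_1(\varepsilon_i^*+e_i)+M^i(\beta_2-\beta_1\vartheta_k),\tag{7}$$

where $e_i=M^i(\vartheta_k-\vartheta_i)$ satisfies $|e_i|\le c/\{2(M-1)\}$.

*A distant point with a small criterion.* At $\beta^*=(1,\vartheta_k)^\top\in B$, the last term of (7) vanishes. For $q\in J$ and $i\le k$,

$$\chi_i(\beta^*,q)\le-\rho(\varepsilon_i^*)+C_0|e_i|.$$

The upper bound in (5) and the law of large numbers give

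$$S_n(\beta^*)-S_n(0)\le-\tfrac34\omega k+o_p(k).\tag{8}$$

*Points with a small first coordinate.* Choose $\epsilon_0\in(0,1)$ with $2C_0c\epsilon_0\le\omega/8$, and let $|\beta_1|\le\epsilon_0$. The first term of (7) is at most $c\epsilon_0$ in absolute value. Denote the second by $d_i$, and put $Y=\max_{i\le k}|\varepsilon_i|+3c=O_p(\sqrt k)$. There are three cases for $i\le k$.

- If $|d_i|\le c\epsilon_0$, then $\chi_i\ge-2C_0c\epsilon_0\ge-\omega/8$.
- If $|d_i|\ge Y$, the absolute residual is at least $2c$, so $\chi_i\ge0$.
- The $d_i$ form a geometric sequence, so at most $1+\log_M\{Y/(c\epsilon_0)\}=o_p(k)$ indices remain, uniformly in $\beta$. For these, $\chi_i\ge-C_0$.

The lower bound in (5) now gives

$$\inf_{\beta\in B,\ |\beta_1|\le\epsilon_0}\{S_n(\beta)-S_n(0)\}\ge-\tfrac14\omega k-o_p(k).$$

Comparison with (8) shows that, w.p.a.1, every minimizer has $|\beta_1|>\epsilon_0$. This proves (c). □
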